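# Finitely many reorientations suffice for navigation with a map on weakly rough, frozen terrain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of dung beetle navigation of Mori and Mahadevan, a walker whose heading diffuses must keep paying to reset it. Roughness of the ground, however, is fixed in space and could be known in advance. We ask what such a map is worth. We let the heading be deflected by a smooth, bounded, mean-zero random field with a finite range of dependence, and assume that its dimensionless strength $\rho$ is small. We prove that a walker with a map and exact execution almost surely needs only finitely many reorientations, after which its heading stays of order $\rho^{1/3}$ for ever. With probability tending to one as $\rho\to0$, one well-timed reorientation is enough. If a reorientation costs at least of order $\rho^{1/3}$ correlation lengths, the optimal loss of speed is of exact order $\rho^{2/3}$, however large the cost. For small errors in heading and position at each reorientation, we also find, up to constant factors, how many digits of precision are needed to keep a loss of this order.

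## 1. Introduction

An animal that tries to hold a course on uneven ground is continually deflected. Ball-rolling dung beetles respond by stopping, climbing on the ball and taking a new bearing, and they do so more often on rougher ground [1,2]. Each stop costs time, so there is a best rate at which to make them.

Peleg and Mahadevan [3] studied this trade-off numerically, and Mori and Mahadevan [4] solved it for an active Brownian particle. Their walker has speed $v_0$ and rotational diffusivity $D$, and it gives up a distance $x_c$ whenever it resets its heading. The optimal rule is a threshold on the heading. With $z=x_cD/v_0$, the optimal speed is about $v_0(1-\sqrt{2z/3})$ for small $z$, and it vanishes for $z\ge2$.

In that model the noise is a function of time. Noise caused by the ground is a function of position, so the moment of a reorientation also decides which bumps the walker will meet afterwards. Can a walker that knows the ground exploit this, if the timing of its reorientations is its only control?

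We show that it can. Let $\ell$ be the range of dependence of the terrain and $\rho=D\ell/v_0$. Suppose that the terrain satisfies the assumptions of Section 2, that $\rho$ is small and that execution is exact. Then finitely many reorientations keep the walker on course for ever (Theorem 1). If also $z\gtrsim\rho^{4/3}$, the optimal speed obeys
$$1-v_{\rm map}/v_0\asymp\rho^{2/3}$$
uniformly in the cost (Theorem 2). In particular, the walker does not stall at $z=2$. If reorientations can be aimed freely but carry errors of size $\delta\lesssim\sqrt\rho$ in heading and position, a loss of this order is attainable when $\log(1/\delta)\gtrsim z/\rho^{4/3}$, and only then (Theorem 3).

The length $\ell\rho^{-1/3}$ behind these results is familiar. It is the focusing distance of rays in a weakly random medium [5] and the Larkin length of a pinned line [6]. Indeed, an uncontrolled path solves the same equation as an elastic line at rest in a random force field, and the closest earlier work concerns such lines. Fyodorov et al. [7] computed the exponential growth of the mean number of equilibria in a Gaussian potential. Dirr, Dondl and Scheutzow [8] built infinite one-sided barriers from localized obstacles by percolation, and [9] extended this to obstacles of both signs. Those results do not supply an exact, uniformly flat path in a weak field, or a way of reaching one. Energy minimization is also unsuitable: in the linearized model, the mean squared slope of the minimizer grows like the logarithm of its length [10]. Navigation in quenched disorder has recently been studied for lattice walkers that steer at every step [11], whereas our walker cannot steer between stops.

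## 2. Mathematical model

We choose units in which $v_0=\ell=1$. Between reorientations,
$$\dot x=\cos\theta,\qquad \dot y=\sin\theta,\qquad \dot\theta=\epsilon\,\eta(x,y). \tag{2.1}$$
A solution of (2.1) is called a *ray*. We assume throughout that the terrain $\eta$ has the following properties.

1. It is stationary under translations and has mean zero.
2. It is $C^3$, with $|\eta|\le1$ and derivatives up to order three bounded by a deterministic constant.
3. Its restrictions to any two sets at distance at least 1 are independent.
4. The function $R(y)=\int\mathbb E[\eta(0,0)\eta(x,y)]\,dx$ satisfies $R(0)>0$.

For an example, keep those points of a Poisson process that have no neighbour within distance $1/4$, and put a smooth bump of radius $1/8$ and random sign at each. Constants $c,C,\epsilon_0$ depend only on the law of $\eta$. We write $\mathcal F_u$ for the σ-field generated by $\eta$ on $\{x\le u\}$.

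The walker starts at the origin with $\theta=0$. As in [4], a reorientation sets $\theta=0$ and costs $x_c$. A *strategy* is a strictly increasing, locally finite sequence of reorientation times, which may depend on all of $\eta$. If $N(t)$ counts the reorientations, the loss and the speed are
$$\mathcal L(t)=t-x(t)+x_cN(t),\qquad v=1-\limsup_{t\to\infty}\mathcal L(t)/t. \tag{2.2}$$
Here $t-x(t)$ equals the *rolling loss* $\int_0^t(1-\cos\theta)\,dt$. The supremum of $v$ over strategies is $v_{\rm map}$.

| Symbol | Meaning |
|---|---|
| $\epsilon$ | strength of the deflections |
| $\rho=D=\epsilon^2R(0)/2$ | rotational diffusivity of a typical ray |
| $z=x_cD$ | dimensionless cost of a reorientation |
| $W,\ \Lambda,\ \alpha$ | units of width, length and angle in Section 3 |
| $\delta$ | size of execution errors |

Foresight alone does not produce the effect we are after. In the white-noise model with $z\le1$, cut time into intervals of length $T=\sqrt{x_c/D}$. In each, even a clairvoyant walker either pays $x_c$ or loses at least $T\big(1-|\int_0^1e^{i\sigma b(u)}du|\big)$, where $\sigma^2=2DT\le2$ and $b$ is a standard Brownian motion. The bracket divided by $\sigma^2$ extends to an almost surely positive continuous function of $\sigma\in[0,\sqrt2]$, and $T\sigma^2=2x_c$. The law of large numbers then gives $1-v\ge cx_c/T=c\sqrt z$.

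Frozen terrain offers, in addition, a choice between noises. Over a distance $x$, a ray turns by about $\epsilon\sqrt x$ and moves sideways by about $\epsilon x^{3/2}$. At $x\approx\epsilon^{-2/3}$ neighbouring rays begin to cross independent ground, while their headings are still only of order $\epsilon^{2/3}$. We must show that one initial choice can select a favourable branch at all later stages.

## 3. Analysis of the model and results

### 3.1 Scaling framework

Fix $W\ge1$ and put
$$\Lambda=(W/\epsilon)^{2/3},\qquad \alpha=W/\Lambda=\epsilon\sqrt\Lambda=W^{1/3}\epsilon^{2/3},$$
$$X=\frac x\Lambda,\qquad Y=\frac yW,\qquad P=\frac{\sin\theta}{\alpha},\qquad B^\epsilon(X,Y)=\Lambda^{-1/2}\int_0^{\Lambda X}\eta(x,WY)\,dx .$$
A ray with $|\theta|<\pi/2$ is a graph, along which $d\sin\theta/dx=\epsilon\eta$. With $B=B^\epsilon$ and $h(P)=P/\sqrt{1-\alpha^2P^2}$, it satisfies $Y'=h(P)$ and $P'=\partial_XB$. The chain rule gives
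$$P(X_2)-P(X_1)=B(X_2,Y(X_2))-B(X_1,Y(X_1))-\int_{X_1}^{X_2}\partial_YB\,dY. \tag{3.1}$$
This identity is unchanged if a function of $Y$ alone is added to $B$. In terms of $Q=P-B(X,Y)$,
$$Y'=h(Q+B),\qquad Q'=-\partial_YB\;h(Q+B). \tag{3.2}$$

Let $\mathcal X$ be the space of functions on $[0,\infty)\times\mathbb R$ for which $B,\partial_YB,\partial_Y^2B$ are continuous, with locally uniform convergence of all three. Equation (3.2) defines rays for any $B\in\mathcal X$ and any $\alpha\ge0$. Its right side is locally Lipschitz in $(Y,Q)$. Hence rays depend continuously, in $C^1$ on compact intervals of existence, on $B$, $\alpha$ and the initial data.

**Lemma 1.** *For fixed $W$, as $\epsilon\to0$, $B^\epsilon$ converges in law in $\mathcal X$ to the centred Gaussian field $B$ with covariance $\min(X,\tilde X)\,R(W(Y-\tilde Y))$. The convergence also holds conditionally on $\mathcal F_0$ and after a vertical shift, uniformly in the condition and the shift.*

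*Proof.* The integrals of $\eta$ and its $y$-derivatives over successive unit intervals in $x$ are bounded, centred and 1-dependent. The central limit theorem for such sequences [12] gives the finite-dimensional limits. Splitting sums into even and odd terms gives, locally and for $i\le2$,
$$\mathbb E\,|\partial_Y^iB^\epsilon(X,Y)-\partial_Y^iB^\epsilon(\tilde X,\tilde Y)|^6\le C_W\big(|X-\tilde X|^3+|Y-\tilde Y|^6\big).$$
Kolmogorov's criterion gives tightness. Finally, deleting the contribution of $0\le x\le1$ changes $B^\epsilon$ and its two derivatives by $O(W^2\Lambda^{-1/2})$. What remains is independent of $\mathcal F_0$ and stationary in $Y$. ∎

We call solutions of (3.2) with this Gaussian field and $\alpha=0$ *limit rays*. Take initial data independent of $B$, so that $Y$ is adapted and $C^1$. Telescoping $B(X,Y(X))$ over a fine partition shows that the right side of (3.1) is the Itô integral $\int B(dX,Y(X))$; this is the Itô–Wentzell formula [13, §3.3]. So for two such rays, $P$ and $\tilde P$ are continuous local martingales with
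$$d\langle P\rangle=R(0)\,dX,\qquad d\langle P,\tilde P\rangle=R(W(Y-\tilde Y))\,dX. \tag{3.3}$$
In particular, $P-P(0)$ is a Brownian motion whose law does not depend on $W$, and the ray does not explode. This identifies $D=\epsilon^2R(0)/2$.

The next lemma says that a typical terrain contains rays of any prescribed shape. Its proof uses two walkers in one environment, a standard device [14].

**Lemma 2.** *Let $f\in C^1[0,2]$. The probability that some limit ray satisfies $\|Y-f\|_{C^1[0,2]}<1/10$ tends to 1 as $W\to\infty$.*

*Proof.* Start two rays independently and uniformly in the unit square centred at $(f(0),f'(0))$ in the $(Y,P)$ plane. For $\alpha=0$ the vector field (3.2) has zero divergence, and the change from $(Y,Q)$ to $(Y,P)$ preserves area. So, given $B$ and the first ray, $(\tilde Y(X),\tilde P(X))$ has density at most 1. For every $A>0$,
$$\mathbb P\big(|Y(X)-\tilde Y(X)|<1/W\big)\le 4A/W+\mathbb P(|\tilde P(X)|>A).$$
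The left side therefore tends to zero. Since $|R|\le R(0)$ and $R$ vanishes outside $(-1,1)$, the total variation of $\langle P,\tilde P\rangle$ on $[0,2]$ tends to zero in mean.

For step functions $g,\tilde g$, put $Z=\int g\,dP+\int\tilde g\,d\tilde P$. Given the initial data, $\exp(iZ+\frac12\langle Z\rangle)$ has mean 1. The bracket is bounded and tends to $R(0)\int(g^2+\tilde g^2)$. Hence the pair of rays, whose marginal laws are fixed, converges in law to an independent pair.

Let $\Phi=\mathbb E[(1/10-\|Y-f\|_{C^1})_+\mid B]$. Its mean does not depend on $W$, and it is positive because Wiener measure has full support. We have just shown that $\mathbb E\Phi^2\to(\mathbb E\Phi)^2$. Thus $\mathbb P(\Phi>0)\ge(\mathbb E\Phi)^2/\mathbb E\Phi^2\to1$. ∎

### 3.2 A strategy with finitely many reorientations

**Theorem 1.** *There are $C,\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$, almost every terrain admits a strategy with finitely many reorientations, after the last of which $|\theta|\le C\epsilon^{2/3}$ for ever. Hence $1-v_{\rm map}\le C^2\epsilon^{4/3}$ for every $x_c$. The probability that a single reorientation achieves this tends to 1 as $\epsilon\to0$.*

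We build an infinite corridor whose walls are pieces of rays, and then find a reorientation that launches the walker along it.

**Step 1: gates.** Consider the sites $(j,k)\in\mathbb Z^2$ with $j\ge1$ and $j+k$ even. Call $(j,k)$ *open* if both of the following hold.

- Over $|X-j|\le1$ there are rays $U_{j,k}$ and $V_{j,k}$ at $C^1$ distance less than $1/10$ from $k+1+2(X-j)^2$ and $k-1-2(X-j)^2$, respectively.
- On the rectangle $|X-j|\le1$, $|Y-k|\le5$, the function $B^\epsilon(X,Y)-B^\epsilon(j,Y)$ and its first two $Y$-derivatives are less than $M$ in absolute value.

This event depends only on $\eta$ in the rectangle. Sets of sites at sup-distance at least 11 are therefore independent, whatever $W$ is. A site *percolates* if it starts an infinite path of open sites with steps $(1,\pm1)$.

We use two standard facts. Independent oriented site percolation percolates with positive probability at some density $p<1$ [15]. For this $p$ and the given range of dependence, there is $q>0$ such that any field whose sites are open with probability at least $1-q$ dominates the independent field of density $p$ [16].

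By Lemma 2, we can choose $W$, and then $M$, so that the two conditions hold for the limit field with probability greater than $1-q$. They define an open set of pairs $(B,\alpha)$. By Lemma 1 and stationarity, every site is open with probability at least $1-q$ once $\epsilon$ is small. We fix these $W$ and $M$.

Domination, and ergodicity of the independent field under vertical shifts, now give numbers $r_n\to0$, independent of $\epsilon$, such that
$$\mathbb P(\text{none of $n$ given consecutive sites of a column percolates})\le r_n. \tag{3.4}$$

**Step 2: shooting.** Put $M_1=9M+7$ and assume $\alpha M_1\le1/2$. Call a point a *launch point* if the ray leaving it with $\theta=0$ is a graph with $|P|\le M_1$ for ever. The next proof combines Ważewski's shooting method [17] with a slope estimate of Nagumo's type [18].

**Lemma 3.** *Suppose that $(J,k)$ percolates. Every continuous curve in the strip $J-1\le X\le J-\frac12$ that joins $\{Y\le k-4\}$ to $\{Y\ge k+4\}$ contains a launch point.*

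*Proof.* Let $(j,k_j)_{j\ge J}$ be an open path from $(J,k)$, with rays $U_j,V_j$. For $X\ge J-1$ define the walls
$$U(X)=\min_{j\ge J,\ |X-j|\le1}U_j(X),\qquad V(X)=\max_{j\ge J,\ |X-j|\le1}V_j(X).$$
At an integer $j\ge J$ we have $U_j(j)<k_j+1.1$, while the neighbouring rays have $U_{j\pm1}(j)>k_j+1.9$. So $U=U_j$ near $X=j$, and likewise $V=V_j$. In particular both walls are continuous. On $[j,j+1]$,
$$V<\max(k_j,k_{j+1})-0.9<\min(k_j,k_{j+1})+0.9<U,$$
and $V<U$ also on $[J-1,J]$. Over $|X-j|\le1$, the corridor between the walls lies in $|Y-k_j|\le3.1$.

Consider a ray that starts inside the corridor with $P=0$, up to its first contact with a wall. On a subinterval of $[j-1,j+1]$ where $P$ keeps its sign, $Y$ is monotone. By (3.1), $P$ changes there by at most $2M+6.2M\le9M$. Splitting at zeros of $P$ gives
$$|P(X_2)|\le|P(X_1)|+9M\qquad\text{whenever }0\le X_2-X_1\le1 .$$
On the first unit interval this gives $|P|\le9M$. Every later unit interval contains a point with $|P|\le|Y'|\le7$, by the mean value theorem. So $|P|\le M_1$ throughout, and the ray remains a graph.

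Suppose that its first contact is with the upper wall. Then it meets some $U_j$ at an interior point of $[j-1,j+1]$, having been strictly below $U_j$ just before. Distinct rays cannot be tangent, by uniqueness for (3.2). So it crosses $U_j$ transversally, and all nearby rays also meet the upper wall first. The same holds for the lower wall. The starting points whose rays first meet the upper wall, and those whose rays first meet the lower wall, thus form disjoint open sets.

The given curve contains an arc that joins $V$ to $U$ and otherwise lies strictly between them. In the strip, $U'<-1.9$ and $V'>1.9$. A horizontal ray started on the arc near its upper end therefore meets the upper wall first, and one started near its lower end meets the lower wall first. The interior of the arc is connected, so some point of it lies in neither open set. This is a launch point. ∎

**Step 3: reaching a launch point.** Fix integers $n\ge1$ and $J\ge2$. Consider the rays that leave $(0,y_0)$ horizontally, for $|y_0|\le2\epsilon$. For small $\epsilon$ they are graphs over $0\le X\le J$, since $|\sin\theta|\le\epsilon J\Lambda\to0$. Let $Y_*$ be the height of the ray with $y_0=0$ at $X=J-1-1/\Lambda$. Let $E$ be the event that:

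(i) all these rays satisfy $|Y(J-1)-Y_*|<1$ and $|Y(J-\frac12)-Y_*|>2n+10$;

(ii) column $J$ has a percolating site with $k-Y_*\in[6,2n+6]$ and another with $Y_*-k\in[6,2n+6]$.

The event $E$ depends only on $\eta$ in $\{x\ge0\}$. On $E$, each of these rays contains a launch point, by Lemma 3.

The height $Y_*$ is determined by $\eta$ on $\{x\le(J-1)\Lambda-1\}$, so it is independent of the columns $j\ge J$. By (3.4), condition (ii) fails with probability at most $2r_n$. By Lemma 1 and continuous dependence, the lower limit of the probability of (i), as $\epsilon\to0$, is at least
$$\mathbb P\big(|Y(J-\tfrac12)-Y(J-1)|>2n+10\big),$$
computed for the limit ray started at $Y=P=0$. This increment is Gaussian with variance at least $R(0)(J-1)/4$.

So $\mathbb P(E)$ is as close to 1 as we wish if we take $n$ large, then $J$ large, then $\epsilon$ small. The constants $W$ and $M_1$ are not affected. On $E$, the walker rolls freely to a launch point and reorients once. This proves the last assertion of Theorem 1.

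For the almost sure assertion, fix $n,J,\epsilon_0$ so that $\mathbb P(E)\ge1/2$ for $\epsilon<\epsilon_0$. Let the walker reorient at $x=1,2,\dots$, and let $y_m$ be its height at $x=m$. Then $|y_m-y_{m-1}|\le2\epsilon$. Let $E_m$ be the event $E$ translated by $(m,y_{m-1})$, and let $G=\bigcup_mE_m$. Since $y_{m-1}$ is $\mathcal F_{m-1}$-measurable,
$$\mathbb P(G\mid\mathcal F_{m-1})\ge\mathbb P(E_m\mid\mathcal F_{m-1})=\mathbb P(E)\ge\tfrac12 .$$
The left side converges almost surely to $\mathbf 1_G$, so $\mathbb P(G)=1$. On $E_m$, the walker makes the first $m$ of these reorientations, rolls to a launch point and makes one more. ∎

### 3.3 The maximal speed

**Theorem 2.** *There are $c,\epsilon_0>0$ with the following property. If $\epsilon<\epsilon_0$ and $x_c\ge\epsilon^{2/3}$, then on almost every terrain every strategy, from every initial state, satisfies $\liminf\mathcal L(t)/t\ge c\epsilon^{4/3}$. This remains true if each reorientation may select an arbitrary heading. In particular, $1-v_{\rm map}\asymp\epsilon^{4/3}$ uniformly in $x_c\ge\epsilon^{2/3}$.*

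We begin with an observation that holds for any fixed $W$. Let $t_j$ be the first time at which $x\ge j\Lambda$, and call the part of the path between $t_j$ and $t_{j+1}$ *stretch $j$*. For $0<a\le1$, a stretch is *$a$-cheap* if it is a single ray with rolling loss at most $a\alpha^2\Lambda$.

A cheap stretch lasts at most $2\Lambda$, so its heading varies by at most $2\epsilon\Lambda=o(1)$. Somewhere on it, $1-\cos\theta\le\alpha^2$. For small $\epsilon$ it is therefore a graph with $|\theta|\le\pi/4$. Its rolling loss is $\int(\sec\theta-1)\,dx\ge\frac12\int\sin^2\theta\,dx$, so
$$\int P^2\,dX\le2a,\qquad \int|dY|\le2\sqrt a. \tag{3.5}$$

*Proof of Theorem 2.* Take $W=1$, so that $\Lambda=\epsilon^{-2/3}$ and $\alpha^2\Lambda=1/\Lambda$. For integers $j,k$, consider the cell $[j+\frac12,j+1]\times[k-2,k+2]$. On it put
$$\beta=B^\epsilon(X,Y)-B^\epsilon(j+\tfrac12,Y),\qquad H=\max|\partial_Y\beta|,\qquad S=\min_{|Y-k|\le2,\ u\in\mathbb R}\|\beta(\cdot,Y)+u\|_{L^2[j+1/2,\,j+1]}.$$
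For $a\le1/4$, call the cell *rough* if $S>(2+4H)\sqrt a$.

If the cell is rough and stretch $j$ starts at a height in $[k,k+1)$, the stretch cannot be $a$-cheap. Otherwise, by (3.5), its second half would lie in the cell. By (3.1), $P(X)$ would differ there from $P(j+\frac12)+\beta(X,Y(j+\frac12))$ by at most $4H\sqrt a$. This would give $S\le\sqrt{2a}+4H\sqrt a$.

For the limit field, $S>0$ almost surely. Indeed, $S=0$ forces the $C^1$ plane curve $Y\mapsto(\beta(j+\frac34,Y),\beta(j+1,Y))$ to pass through the origin. If it does so with speed at most $A$, one of $O(m)$ equally spaced parameter values is mapped within $A/m$ of the origin. Each image point has the same nondegenerate Gaussian law, so this has probability $O(A^2/m)$, which tends to zero. (This is Bulinskaya's argument.) By Lemma 1, we can therefore fix $a$ so that, for small $\epsilon$, each cell is rough with probability at least $1-10^{-4}$. Cells in different columns are independent.

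Suppose that a path from the origin has $\mathcal L(t_n)\le n/\Lambda$. Then $t_n\le2n\Lambda$, and the Cauchy–Schwarz inequality gives
$$\int_0^{t_n}|\sin\theta|\,dt\le\sqrt{2t_n\mathcal L(t_n)}\le2n .$$
The integers $k_j=\lfloor y(t_j)\rfloor$, $0\le j<n$, thus satisfy $\sum|k_{j+1}-k_j|\le3n$. There are at most $2^n\binom{4n}{n}\le32^n$ such sequences. For each, the probability that at least half of the cells $(j,k_j)$ fail to be rough is at most $2^n10^{-2n}$. By the Borel–Cantelli lemma, for all large $n$ every such sequence has at least $n/2$ rough cells.

In each corresponding stretch the walker either pays $x_c\ge1/\Lambda$ or has rolling loss above $a/\Lambda$. Hence, for all large $n$, every path that reaches $x=n\Lambda$ has $\mathcal L(t_n)\ge an/(2\Lambda)$.

At a large time $t$ there are two cases. If $x(t)\le t/2$, then $\mathcal L(t)\ge t/2$. Otherwise $t\ge t_n$ for $n=\lfloor t/(2\Lambda)\rfloor$. Since $\mathcal L$ is nondecreasing, $\liminf\mathcal L(t)/t\ge a/(4\Lambda^2)$. The argument never used the heading chosen at a reorientation. Applying it to the countably many possible first columns and integer heights covers all initial states. ∎

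At $x_c=\epsilon^{2/3}$ we have $\sqrt z\asymp\epsilon^{4/3}$. The range of Theorem 2 therefore begins where the new law meets the law of [4].

### 3.4 Execution errors

Theorem 1 requires exact timing. We now let the walker aim at any heading when it reorients, but assume that the manoeuvre disturbs it. The new state $(x,y,\theta)$ is the intended one plus an independent error, uniform on $[-\delta,\delta]^3$. A strategy may use the terrain and past errors, but not future errors. Loss and speed are still defined by (2.2). We assume $\delta\le\epsilon$ and $x_c\ge\epsilon^{2/3}$. For small $\epsilon$, each reorientation then adds between $x_c/2$ and $2x_c$ to $\mathcal L$.

**Theorem 3.** *Let $0<\delta\le\epsilon$ and $x_c\ge\epsilon^{2/3}$.*

*(a) For $\epsilon<\epsilon_0$, almost every terrain admits a strategy that, whatever the errors, achieves*
$$1-v\le C\left(\epsilon^{4/3}+\frac{x_c\,\epsilon^{2/3}}{\log(1/\delta)}\right).$$

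*(b) For every $A>0$ there are $c_A,\epsilon_A>0$ with the following property. If $\epsilon<\epsilon_A$ and $\log(1/\delta)\le c_Ax_c\epsilon^{-2/3}$, then on almost every terrain every strategy has $1-v\ge A\epsilon^{4/3}$ almost surely.*

In (a) the walker tracks a known orbit by occasional corrections, as in the control of chaos [19]. Part (b) follows the idea of information bounds in control [20,21]. Staying on course consumes information at a positive rate, and one reorientation supplies only $O(\log(1/\delta))$ bits.

*Proof of (a).* Use $W,M,M_1$ from Section 3.2, and let $\gamma$ be a ray that stays in a corridor for ever. By aiming afresh after each unit of time, the walker can follow any straight segment to within distance 1. It can thus reach $\gamma$ with finitely many reorientations.

The ray $\gamma$ stays at distance at least 1.9 from the top and bottom of the open rectangles that it visits. Apply Gronwall's inequality to (3.2) in each rectangle, with $B^\epsilon-B^\epsilon(j,\cdot)$ in place of $B$. The distance $|\Delta Y|+|\Delta P|$ from any ray to $\gamma$ then grows by at most a factor $K=K(M)\ge2$ per unit of $X$, as long as it is at most 1.

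The walker repeats the following cycle, which starts when $|\Delta y|\le3\delta$.

1. It reorients, aiming at the heading of $\gamma$. Now $|\Delta y|\le5\delta$ and $|\Delta\sin\theta|\le2\delta$. Since $\delta\le\epsilon$, this gives $|\Delta Y|+|\Delta P|\le7\delta^{1/3}$.
2. It rolls for $m=\lfloor\log(1/\delta)/(6\log K)\rfloor$ units of $X$. The distance remains at most $7\delta^{1/6}$, which is less than $1/8$ for small $\epsilon$.
3. If now $|\Delta y|>3\delta$, it reorients towards $\gamma$, aiming at $|P|=2M_1+12M+2$, and rolls until it meets $\gamma$.

In step 3, the error cannot move the walker to the other side of $\gamma$. Work in the rectangle whose centre is nearest in $X$. By (3.1), $|P|$ changes by at most $12M$ there, so it stays above $2M_1+1$. The slope of $\gamma$ is at most $2M_1$. The gap therefore closes within a quarter unit of $X$, inside that rectangle.

Throughout the cycle, $|\theta|\le C\epsilon^{2/3}$. Each cycle lasts at least $m\Lambda$ and uses at most two reorientations. This proves (a). ∎

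For (b) we need to know that a ray chosen without the map is unlikely to be cheap.

**Lemma 4.** *There is $a_0\in(0,1]$, independent of $W$, such that the following holds for each $W$ and all sufficiently small $\epsilon$. Given $\mathcal F_0$, the ray from any state on the line $x=0$ makes an $a_0$-cheap stretch with probability at most $1/4$.*

*Proof.* Let $b$ be a Brownian motion with variance $R(0)$ at time 1. Choose $a_0$ so that
$$\mathbb P\Big(\min_u\int_0^1(u+b)^2\,dX\le2a_0\Big)<\tfrac14 .$$
Suppose that the assertion fails along a sequence $\epsilon\to0$ of conditions and states. Shift the starting heights to 0. On a cheap stretch, (3.1) and (3.5) give
$$|P(0)|\le2+2\max|B^\epsilon|+2\max|\partial_YB^\epsilon|,$$
with maxima over $[0,1]\times[-2,2]$. These maxima are tight by Lemma 1, so $P(0)$ is bounded along the sequence. Pass to a subsequence on which it converges to some $u$. By Lemma 1, continuous dependence and (3.3), $P$ converges in law to $u+b$. The closed event $\int_0^1P^2\le2a_0$ then has upper limiting probability below $1/4$. By (3.5), this is a contradiction. ∎

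*Proof of (b).* Choose $W\ge1$ with $a_0W^{2/3}\ge20A$. Let $\mathcal E_n$ be the event that the walker reaches $x=n\Lambda$ with
$$\text{rolling loss}\le\frac{a_0\alpha^2\Lambda n}{10}\qquad\text{and}\qquad N:=N(t_n)\le\frac{n}{20\log(1/\delta)} . \tag{3.6}$$
We claim that, for small $\epsilon$, only finitely many $\mathcal E_n$ occur.

Describe reorientation $i$ by the resulting state $\sigma_i$ and by a label $j_i\in\{0,\dots,n\}$, chosen so that it occurs in $[t_{j_i},t_{j_i+1})$. First fix such a description, independently of the terrain. For $0\le j<n$, take the ray from the last state with label below $j$, or from the initial state if there is none. Put $\chi_j=1$ if this ray starts in $\{x\le j\Lambda\}$, reaches the line $x=j\Lambda$, and makes an $a_0$-cheap stretch from its first visit to that line. Otherwise put $\chi_j=0$.

The state at that first visit is $\mathcal F_{j\Lambda}$-measurable, and $\chi_j$ is $\mathcal F_{(j+1)\Lambda}$-measurable. Lemma 4 gives $\mathbb E[\chi_j\mid\mathcal F_{j\Lambda}]\le1/4$. Hence
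$$\mathbb P\Big(\sum_j\chi_j\ge0.8n\Big)\le2^n4^{-0.8n}\le e^{-0.4n}. \tag{3.7}$$
On $\mathcal E_n$, the walker's actual description satisfies $\sum\chi_j\ge0.8n$. Indeed, at most $2N\le n/10$ stretches touch a reorientation, and at most $n/10$ have rolling loss above $a_0\alpha^2\Lambda$.

We next sum over descriptions. On $\mathcal E_n$ we have $t_n\le2n\Lambda$, so the displacements between successive states have total $\ell^1$ length at most $5n\Lambda$. For given $N\ge1$, the states thus lie in a set of volume at most $(2\pi)^N(10n\Lambda)^{2N}/(2N)!$. The labels can be chosen in at most $\binom{n+N}{N}$ ways. Given the terrain and the past, each new state has density at most $(2\delta)^{-3}$, whatever the strategy. For small $\epsilon$, the product of these factors satisfies
$$\binom{n+N}{N}\frac{(2\pi)^N(10n\Lambda)^{2N}}{(2N)!\,(2\delta)^{3N}}\le\big(C\Lambda^2\delta^{-3}\big)^N\Big(\frac nN\Big)^{3N}\le\delta^{-5N}\Big(\frac nN\Big)^{3N}\le e^{0.3n}.$$
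Here we used $\delta\le\epsilon$ and the bound on $N$ in (3.6). For $N=0$ the factor is 1.

Let $Z_n(\eta)$ be the sum, over $N$ and the labels, of $(2\delta)^{-3N}$ times the volume of those states in the above set for which $\sum\chi_j\ge0.8n$. Then $\mathbb P(\mathcal E_n\mid\eta)\le Z_n(\eta)$ for every strategy. By Fubini's theorem and (3.7), $\mathbb EZ_n\le(n+1)e^{-0.1n}$. So $\sum Z_n<\infty$ on almost every terrain, and the Borel–Cantelli lemma proves the claim.

Finally, take $c_A=W^{-4/3}/4$, and note that $\alpha^2\Lambda=W^{4/3}\epsilon^{2/3}$. If $\mathcal L(t_n)\le a_0\alpha^2\Lambda n/10$, then
$$N\le\frac{2\mathcal L(t_n)}{x_c}\le\frac{W^{4/3}\epsilon^{2/3}n}{5x_c}\le\frac n{20\log(1/\delta)},$$
so $\mathcal E_n$ occurs. Hence $\mathcal L(t_n)>a_0\alpha^2\Lambda n/10$ for all large $n$ with $t_n<\infty$. Passing from $t_n$ to all times as in Theorem 2 gives $1-v\ge a_0\alpha^2/20\ge A\epsilon^{4/3}$. ∎

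## 4. Discussion

When deflections come from the ground, a reorientation both removes the present error and selects the future ones. For weak terrain satisfying the assumptions of Section 2, this has three consequences, stated here in physical units.

1. With exact execution and $z\gtrsim\rho^{4/3}$, the smallest fractional loss of speed is of order $(D\ell/v_0)^{2/3}$. Its order depends on the grain $\ell$ of the terrain, which is absent from the white-noise model, and not on the cost $x_c$.
2. There is a critical scale $\theta_a\asymp(D\ell/v_0)^{1/3}$ for the threshold angle of [4]. Well above it, some path never triggers a reorientation. Well below it, every path does.
3. With errors $\delta\le\epsilon$, keeping the heading on this scale takes one reorientation per distance of order $\ell\rho^{-1/3}\log(1/\delta)$. The cycle in the proof of Theorem 3(a) attains this rate, and the claim following (3.6) shows that it is necessary.

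The third point limits the biological reach of the first. Each extra digit of precision lengthens a run by only a fixed amount, so we do not suggest that beetles use this strategy. A more natural test would use a robot or a steered active particle on a fixed, measured substrate.

Several questions remain open. The constants are not explicit, and we have not shown that $(1-v_{\rm map})/\epsilon^{4/3}$ has a limit. We have not shown that Theorem 3(a) is sharp when $\log(1/\delta)$ is far below $x_c\epsilon^{-2/3}$. There we expect a crossover to the $\sqrt z$ law of [4]. It would also be interesting to replace the complete map by a finite range of vision.

## References

1. E. Baird, M. J. Byrne, J. Smolka, E. J. Warrant, M. Dacke, The dung beetle dance: an orientation behaviour? *PLoS One* 7 (2012), e30211.
2. M. Dacke, E. Baird, B. el Jundi, E. J. Warrant, M. Byrne, How dung beetles steer straight. *Annu. Rev. Entomol.* 66 (2021), 243–256.
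3. O. Peleg, L. Mahadevan, Optimal switching between geocentric and egocentric strategies in navigation. *R. Soc. Open Sci.* 3 (2016), 160128.
4. F. Mori, L. Mahadevan, Optimal switching strategies for navigation in stochastic settings. arXiv:2311.18813.
5. V. A. Kulkarny, B. S. White, Focusing of waves in turbulent inhomogeneous media. *Phys. Fluids* 25 (1982), 1770–1784.
6. A. I. Larkin, Yu. N. Ovchinnikov, Pinning in type II superconductors. *J. Low Temp. Phys.* 34 (1979), 409–428.
7. Y. V. Fyodorov, P. Le Doussal, A. Rosso, C. Texier, Exponential number of equilibria and depinning threshold for a directed polymer in a random potential. arXiv:1703.10066.
8. N. Dirr, P. W. Dondl, M. Scheutzow, Pinning of interfaces in random media. *Interfaces Free Bound.* 13 (2011), 411–421.
9. P. Dondl, M. Jesenko, M. Scheutzow, Pinning of interfaces in a random medium with zero mean. arXiv:2002.00800.
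10. F. Otto, M. Palmieri, C. Wagner, On minimizing curves in a Brownian potential. arXiv:2503.12471.
11. K. Bilaï Biloa, O. Pierre-Louis, Optimal navigation in stochastic and disordered gridworlds. arXiv:2605.03568.
12. W. Hoeffding, H. Robbins, The central limit theorem for dependent random variables. *Duke Math. J.* 15 (1948), 773–780.
13. H. Kunita, *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.
14. E. Bolthausen, A.-S. Sznitman, On the static and dynamic points of view for certain random walks in random environment. *Methods Appl. Anal.* 9 (2002), 345–376.
15. R. Durrett, Oriented percolation in two dimensions. *Ann. Probab.* 12 (1984), 999–1040.
16. T. M. Liggett, R. H. Schonmann, A. M. Stacey, Domination by product measures. *Ann. Probab.* 25 (1997), 71–95.
17. T. Ważewski, Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Ann. Soc. Polon. Math.* 20 (1947), 279–313.
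18. M. Nagumo, Über die Differentialgleichung $y''=f(x,y,y')$. *Proc. Phys.-Math. Soc. Japan* 19 (1937), 861–866.
19. E. Ott, C. Grebogi, J. A. Yorke, Controlling chaos. *Phys. Rev. Lett.* 64 (1990), 1196–1199.
20. H. Touchette, S. Lloyd, Information-theoretic limits of control. *Phys. Rev. Lett.* 84 (2000), 1156–1159.
21. F. Colonius, C. Kawan, Invariance entropy for control systems. *SIAM J. Control Optim.* 48 (2009), 1701–1721.
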